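# The sparsest solution under an arbitrary Hölder constraint via its nonconvex relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex relaxation is a standard tool in sparse optimization. You, Huang and Wang proved that, over a finite union of polytopes, every optimal solution of the relaxation is a sparsest solution once its parameter $p$ is below an unspecified constant $p^*$. We add to their problem a constraint $g\le\varepsilon$, where $g$ is an arbitrary Hölder continuous function. For a class of penalties containing $t^p$, the conclusion persists for all $\varepsilon$ outside a set of Hausdorff dimension zero. For $t^p$ and an $L$-Lipschitz constraint on a box, we obtain the universal constant $p^*=\ln(1+1/s)/\ln(1/\delta)$. It is valid for all tolerances with optimal sparsity $s$, except for a set of measure at most $L\delta(1+O(\delta^{1/4}))$. This bound is independent of the dimension and of all other data, and its leading term is best possible. For the penalties $t^\alpha/(t^\alpha+p)$, exactness holds for almost every tolerance if $\alpha<2/3$ and can fail on a whole interval if $\alpha>2/3$. The results apply to noisy, phaseless and low-rank recovery problems.

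**Keywords** Sparse optimization · Nonconvex relaxation · Error bound · Hausdorff dimension

**Mathematics Subject Classification** 90C26 · 90C31 · 28A78

## 1 Introduction

Many problems in signal processing and statistics ask for a feasible point with as few nonzero components as possible. This task is NP-hard already for linear measurements (Natarajan 1995). A common approach replaces the number of nonzero components by $\sum_i f(y_i;p)$, where the concave function $f(\cdot\,;p)$ tends to the step function as $p\downarrow0$. The basic question is whether there is a $p^*>0$ such that, for all $p\in(0,p^*)$, every optimal solution of the relaxation is a sparsest solution.

For $f(t;p)=t^p$, positive answers are known for bounded linear systems (Fung and Mangasarian 2011), linear equations (Peng et al. 2015), linear complementarity problems (Chen and Xiang 2016) and real phaseless equations (You et al. 2017). You et al. (2019, Theorem 3.6) treated all finite unions of polytopes and a general class of penalties, and they raised the question of an analytic expression for $p^*$. Later, Yang et al. (2022) treated the constraint $\|A\mathbf x-\mathbf b\|_1\le\sigma$ and estimated $p^*$ for it. Pan and Chen (2021) allowed an ellipsoidal constraint, but used capped penalties, which are constant beyond a threshold.

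The results above for strictly increasing penalties rest on polyhedral structure, and the estimates of $p^*$ depend on the instance. For example, Peng et al. (2015) give $\ln(1+1/s)/\ln(r/r_m)$, where $s$ is the optimal sparsity, $r$ bounds the solutions, and $r_m$ is the smallest nonzero coordinate of a vertex of an auxiliary polytope. The number $r_m$ can be arbitrarily small.

In this paper we allow a constraint $g\le\varepsilon$ with no linear, convex, smooth or algebraic structure, and study how exactness depends on the tolerance $\varepsilon$. There are two main results.

- For Hölder continuous $g$ and a class of penalties containing $t^p$, the conclusion of You et al. (2019) holds outside a set of tolerances of Hausdorff dimension zero (Theorem 3.2). This set can be uncountable and dense (Example 4.1).
- For $t^p$ and Lipschitz constraints, the ratio $r_m/r$ can be replaced by a small number $\delta$ of one's choice, at the cost of a set of tolerances of measure about $L\delta$ (Theorem 3.3). A union of two polytopes already incurs this cost (Example 4.2).

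We also show that every penalty of You et al. (2019) is exact in a weaker, measure-theoretic sense (Theorem 3.4). For the penalties $t^\alpha/(t^\alpha+p)$, we find the critical exponent $\alpha=2/3$ (Theorem 3.5 and Example 4.3).

Several ingredients are classical. The passage from an error bound to exactness follows the usual exact-penalty argument (see Luo et al. 1996). Clarke (1976) used monotonicity of a value function to obtain calmness for almost all right-hand sides, for one fixed objective. Here a continuum of objectives must be handled at once, because exactness is not monotone in $p$ (Peng et al. 2015). Our exceptional set is modelled on the Liouville numbers (see Oxtoby 1980, Chap. 2).

Section 2 states the problem and collects some tools. Section 3 proves the main results. Section 4 treats several subclasses and gives examples showing sharpness, and Sect. 5 concludes.

We use the following notation. The set $\{1,\dots,n\}$ is $[n]$, and $\mathbf e_j$ is the $j$-th unit vector. For $\mathbf y\in[0,1]^n$, the number of nonzero components is $\|\mathbf y\|_0$, the components in decreasing order are $y_{[1]}\ge\dots\ge y_{[n]}$, and $\|\mathbf y\|_p^p=\sum_iy_i^p$. For $\mathbf w=(\mathbf x,\mathbf y)$ and $I\subseteq[n]$, we put $\tau_I(\mathbf w)=\sum_{j\notin I}y_j$. For $A\subseteq\mathbb R$, $|A|$ is the outer Lebesgue measure and $\dim A$ is the Hausdorff dimension.

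## 2 Preliminaries

Let $\mathbb K\subset\mathbb R^{n_1}\times[0,1]^n$ be nonempty and compact, let $N=n_1+n$, and let $g:\mathbb K\to\mathbb R$ be continuous. A *tolerance* is a number $\varepsilon\ge\min_{\mathbb K}g$. We study the problem

$$\min\ \|\mathbf y\|_0\quad\text{s.t.}\quad(\mathbf x,\mathbf y)\in\mathbb T_\varepsilon:=\{\mathbf w\in\mathbb K: g(\mathbf w)\le\varepsilon\},\tag{1}$$

whose optimal value is denoted by $s(\varepsilon)$. If $\mathbb K$ is a finite union of polytopes and $g=0$, this is the problem of You et al. (2019).

Let $\mathcal F$ be the class of functions $f(t;p)$, defined for $t\ge0$ and $p\in(0,1]$, such that

(C1) $f(\cdot\,;p)$ is strictly increasing and concave;

(C2) $f(0;p)=0$ and $f(1;p)\le1$;

(C3) $\lim_{p\downarrow0}f(t;p)=1$ for every $t>0$.

This is the class of You et al. (2019), except that we do not need strict concavity. For $f\in\mathcal F$, the relaxation of (1) is

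$$\min\ F_p(\mathbf y):=\sum_{i=1}^nf(y_i;p)\quad\text{s.t.}\quad(\mathbf x,\mathbf y)\in\mathbb T_\varepsilon.\tag{2}$$

It has an optimal solution because $F_p$ is lower semicontinuous.

**Definition 2.1** Problem (2) is *exact at* $(\varepsilon,p)$ if each of its optimal solutions is optimal for (1). A tolerance $\varepsilon$ is *exceptional* if there is no $p^*>0$ such that (2) is exact at $(\varepsilon,p)$ for all $p\in(0,p^*)$.

If $s(\varepsilon)\in\{0,n\}$, then (2) is exact for every $p$. In the proofs we therefore assume $1\le s(\varepsilon)<n$.

**Definition 2.2** Let $\alpha\in(0,1]$. A function $f\in\mathcal F$ is *$\alpha$-steep* if, for every $a\in(0,1)$,

$$\lim_{p\downarrow0}\ \big(f(1;p)-f(a;p)\big)\sup_{0<t\le1}\frac{t^\alpha}{f(t;p)}=0.$$

It is *steep* if it is $\alpha$-steep for all $\alpha\in(0,1]$.

**Example 2.1** Every $f\in\mathcal F$ is $1$-steep, since $f(t;p)\ge tf(1;p)$ on $[0,1]$. The functions $t^p$, $2t^p/(1+t^p)$ and $\log_2(1+t^p)$ are steep, since they are at least $t^\alpha$ on $[0,1]$ when $p\le\alpha$.

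**Definition 2.3** A compact set $\mathbb T\subset\mathbb R^{n_1}\times[0,1]^n$ has a *support error bound of order* $\alpha\in(0,1]$ if there are $C,\tau_0>0$ with the following property. Whenever $I\subseteq[n]$, $\mathbf w\in\mathbb T$ and $\tau_I(\mathbf w)\le\tau_0$, some $\mathbf w'\in\mathbb T$ satisfies

$$\tau_I(\mathbf w')=0,\qquad\|\mathbf w'-\mathbf w\|_\infty\le C\tau_I(\mathbf w)^\alpha.$$

**Proposition 2.1** *A finite union of polytopes has a support error bound of order $1$. A compact semialgebraic set has a support error bound of some order.*

**Proof** It suffices to consider one index set $I$ and one polytope or compact semialgebraic set $\mathbb T$. Let $Z=\{\mathbf w\in\mathbb T:\tau_I(\mathbf w)=0\}$. If $Z$ is empty, take $0<\tau_0<\min_{\mathbb T}\tau_I$.

Suppose that $Z$ is nonempty. For a polytope, the error bound of Hoffman (1952) gives $\operatorname{dist}(\cdot,Z)\le C\tau_I$ on $\mathbb T$. For a semialgebraic set we use the Łojasiewicz inequality (Bochnak et al. 1998, Corollary 2.6.7): if $u,v$ are continuous semialgebraic functions on a compact semialgebraic set and $u^{-1}(0)\subseteq v^{-1}(0)$, then $|v|^k\le c|u|$ for some $c>0$ and some integer $k\ge1$. Take $u=\tau_I$ and $v=\operatorname{dist}(\cdot,Z)$. $\square$

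The quantitative results use the following one-sided Lipschitz condition.

**Assumption 2.1** There is an $L>0$ such that, for every $(\mathbf x,\mathbf y)\in\mathbb K$ and $j\in[n]$, some $\mathbf x'$ satisfies

$$(\mathbf x',\mathbf y-y_j\mathbf e_j)\in\mathbb K,\qquad g(\mathbf x',\mathbf y-y_j\mathbf e_j)\le g(\mathbf x,\mathbf y)+Ly_j.$$

This holds, for instance, if $\mathbb K$ is the product of a compact set with $[0,1]^n$ and $g$ is $L$-Lipschitz in each $y_j$. By repeated application, any set of components of $\mathbf y$ can be *deleted*, that is, set to zero, while $g$ increases by at most $L$ times their sum.

**Lemma 2.1** *Let $A\subseteq\mathbb R$ and $\ell>0$. Suppose that every subset of $A$ with pairwise distances at least $\ell$ has at most $M<\infty$ elements. Then, for every $\ell'>\ell$, the set $A$ is covered by at most $M$ intervals of length $\ell'$. In particular, $|A|\le M\ell$.*

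**Proof** The set $A$ is bounded. If it is nonempty, choose $\varepsilon_1\in A$ with $\varepsilon_1<\inf A+\ell'-\ell$, remove $[\inf A,\varepsilon_1+\ell)$, and repeat with the remainder. The chosen points have pairwise distances at least $\ell$, so the process stops after at most $M$ steps. $\square$

We also use the following immediate consequence of the definition of Hausdorff measure.

(H) If $\sum_k|J_k|^\gamma<\infty$ for intervals $J_k$, and every point of $A$ lies in $J_k$ for infinitely many $k$, then $\dim A\le\gamma$.

## 3 Relationship between optimal solutions of problem (1) and problem (2)

We first replace the finiteness of the vertex set by an error bound.

**Theorem 3.1** *If $\mathbb T_\varepsilon$ has a support error bound of order $\alpha$ and $f$ is $\alpha$-steep, then $\varepsilon$ is not exceptional.*

**Proof** Let $s=s(\varepsilon)$ and $2a=\min_{\mathbb T_\varepsilon}y_{[s]}$. Then $0<a\le1/2$ by compactness, and $\Delta_p:=f(1;p)-f(a;p)\to0$ by (C3).

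Suppose that $\mathbf w=(\mathbf x,\mathbf y)$ is optimal for (2) but not for (1). Let $I$ index $s$ largest components of $\mathbf y$, and let $t=y_{[s+1]}>0$. Comparison with a sparsest point gives

$$sf(a;p)+f(t;p)\le F_p(\mathbf y)\le sf(1;p),$$

so $f(t;p)\le s\Delta_p$. Since $f(\tau_0/n;p)\to1$, we have $t<\tau_0/n$ for all $p$ below a threshold independent of $\mathbf w$. Then $\tau_I(\mathbf w)\le nt\le\tau_0$, and Definition 2.3 provides a point $\mathbf w'=(\mathbf x',\mathbf y')\in\mathbb T_\varepsilon$.

For $i\in I$ we have $y_i\ge2a$. By concavity, the slopes of $f(\cdot\,;p)$ on $[2a,\infty)$ are at most $\Delta_p/a$. Hence

$$0\le F_p(\mathbf y')-F_p(\mathbf y)\le s\frac{\Delta_p}{a}C(nt)^\alpha-f(t;p).$$

Thus $\Delta_pt^\alpha/f(t;p)\ge a/(sCn^\alpha)$. By $\alpha$-steepness, this is impossible for small $p$. $\square$

By Example 2.1 and Proposition 2.1, the case $\alpha=1$ contains Theorem 3.6 of You et al. (2019). A sublevel set of a Hölder function need not have a support error bound of any order. Our first main result shows that nearly all of them do.

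**Theorem 3.2** *Let $\mathbb K$ have a support error bound of some order; for example, let it be a finite union of polytopes or a compact semialgebraic set. Let $g$ be Hölder continuous on $\mathbb K$. Then there is a set $E\subset\mathbb R$ with $\dim E=0$, depending only on $\mathbb K$ and $g$, with the following property. For every tolerance $\varepsilon\notin E$ and every steep $f$, there is a $p^*\in(0,1]$ such that every optimal solution of (2) with $0<p<p^*$ is an optimal solution of (1).*

**Proof** Let $\beta$ be the order of the error bound of $\mathbb K$, and let $\theta\in(0,1]$ be a Hölder exponent of $g$. Put $\mathbb K_I=\{\mathbf w\in\mathbb K:\tau_I(\mathbf w)=0\}$. For an integer $q\ge1$, let $V_q$ be the set of all numbers

$$\min\{g(\mathbf w):\mathbf w\in Q\cap\mathbb K_I\},$$

where $I\subseteq[n]$ and $Q$ is a closed cube of the grid $q^{-1}\mathbb Z^N$ that meets $\mathbb K_I$. The set $V_q$ has $O(q^N)$ elements. Define

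$$E=\bigcap_{D=1}^\infty\{\varepsilon:\operatorname{dist}(\varepsilon,V_q)\le q^{-D}\text{ for infinitely many }q\}.$$

Given $\gamma>0$, choose $D$ with $D\gamma>N+1$. Then $\sum_qq^N(2q^{-D})^\gamma<\infty$, and (H) gives $\dim E\le\gamma$. Hence $\dim E=0$.

Let $\varepsilon\notin E$ be a tolerance. There are $D,q_0\ge1$ such that

$$\operatorname{dist}(\varepsilon,V_q)>q^{-D}\quad\text{for all }q\ge q_0.\tag{3}$$

Let $\mathbf w\in\mathbb T_\varepsilon$ and suppose that $\tau=\tau_I(\mathbf w)$ is positive and small. There is a $\mathbf w'\in\mathbb K_I$ with $\|\mathbf w'-\mathbf w\|_\infty\le C\tau^\beta$. It satisfies $g(\mathbf w')\le\varepsilon+\eta$, where $\eta=C_1\tau^{\beta\theta}$ and $C_1>0$ depends only on $\mathbb K$ and $g$.

Put $q=\lfloor\eta^{-1/D}\rfloor$. If $\tau$ is below a threshold independent of $\mathbf w$ and $I$, then

$$q\ge q_0,\qquad\eta\le q^{-D},\qquad1/q\le2\eta^{1/D}.$$

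Let $Q$ be a cube of the grid $q^{-1}\mathbb Z^N$ containing $\mathbf w'$, and let $\mathbf w''$ minimize $g$ on $Q\cap\mathbb K_I$. Then $g(\mathbf w'')\in V_q$ and $g(\mathbf w'')\le\varepsilon+q^{-D}$. By (3), this forces $g(\mathbf w'')<\varepsilon$. Therefore $\mathbf w''\in\mathbb T_\varepsilon$, $\tau_I(\mathbf w'')=0$, and

$$\|\mathbf w''-\mathbf w\|_\infty\le C\tau^\beta+2(C_1\tau^{\beta\theta})^{1/D}.$$

So $\mathbb T_\varepsilon$ has a support error bound of order $\beta\theta/D$, and Theorem 3.1 applies. $\square$

The grid argument depends heavily on the dimension. For $t^p$, a different argument removes this dependence and gives our second main result.

**Theorem 3.3** *Suppose that Assumption 2.1 holds and $f(t;p)=t^p$. For an integer $s\ge1$ and $0<\delta\le10^{-3}$, put*

$$p^*=\frac{\ln(1+1/s)}{\ln(1/\delta)}.\tag{4}$$

*There is a set $B\subset\mathbb R$ with*

$$|B|\le L\big(\delta+500\,\delta^{5/4}\big)\tag{5}$$

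*such that, for every tolerance $\varepsilon\notin B$ with $s(\varepsilon)=s$ and every $p\in(0,p^*]$, every optimal solution of (2) is an optimal solution of (1).*

**Proof** After dividing $g$ and $\varepsilon$ by $L$, we may assume $L=1$. Let $B$ be the set of tolerances $\varepsilon$ with $s(\varepsilon)=s$ at which (2) is inexact for some $p\in(0,p^*]$. We show that each point of $B$ forces a jump of a monotone function, and then count the jumps.

*Step 1: a monotone function.* For tolerances with $s(\varepsilon)\le s$, define

$$W(p,\varepsilon)=\max\Big\{\sum_{i=1}^s\big(1-y_{[i]}^p\big):(\mathbf x,\mathbf y)\in\mathbb T_\varepsilon,\ \|\mathbf y\|_0\le s\Big\}.$$

Thus $s-W(p,\varepsilon)$ is the least value of $\|\mathbf y\|_p^p$ among feasible points with at most $s$ nonzero components. The function $W$ is nonnegative and nondecreasing in $\varepsilon$. For $z\in[0,1]$, the function $1-z^p$ is nondecreasing in $p$, while $(1-z^p)/p$ is nonincreasing. Consequently,

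$$W(p,\varepsilon)\le\max\{p/p',\,p'/p\}\,W(p',\varepsilon)\quad\text{for }p,p'\in(0,1].\tag{6}$$

*Step 2: a failure forces a jump.* For $\kappa\ge1$, put $\ell(\kappa)=(2^\kappa-1)\delta^\kappa$. This function is decreasing, since its logarithmic derivative is at most $2\ln2+\ln\delta<0$. We claim that for each $\varepsilon\in B$ there are $\kappa\ge1$ and $p\in[p^*/\kappa,p^*]$ with

$$W(p,\varepsilon)\le\kappa-1,\qquad W(p,\varepsilon+\ell(\kappa))\ge W(p,\varepsilon)+2^{-\kappa}.\tag{7}$$

Choose $p\le p^*$ and an optimal solution $(\mathbf x,\mathbf y)$ of (2) with $y_{[s+1]}>0$. Put

$$\rho=\frac{s}{s+1},\qquad u=y_{[s+1]}^p,\qquad U=\sum_{i>s}y_{[i]}^p\ge u.$$

Optimality gives

$$(s+1)u\le su+U\le\|\mathbf y\|_p^p\le s-W(p,\varepsilon).\tag{8}$$

Hence $u=\rho^k$ for a real number $k\ge1$. Let $\kappa=kp^*/p$. Then $\kappa\ge k$ and $p\ge p^*/\kappa$. Since $\delta^{p^*}=\rho$, we also have $y_{[s+1]}=\delta^\kappa$. By (8) and Bernoulli's inequality,

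$$W(p,\varepsilon)\le s-(s+1)\rho^k\le k-1\le\kappa-1.$$

Next, (8) and the convexity of $r\mapsto(1+r)^k$ on $[0,1]$ give

$$U/u\le s\big((1+1/s)^k-1\big)\le2^k-1.$$

Therefore

$$\sum_{i>s}y_{[i]}\le y_{[s+1]}^{1-p}\,U=\delta^\kappa\,U/u\le\ell(\kappa).$$

Deleting all but $s$ largest components thus produces a point of $\mathbb T_{\varepsilon+\ell(\kappa)}$ with objective value at most $s-W(p,\varepsilon)-U$. Since $U\ge\rho^k\ge2^{-\kappa}$, the claim follows.

*Step 3: counting the jumps.* Fix one pair $(p,\kappa)$ as above for each $\varepsilon\in B$. Let $B(a,b)$ consist of the points of $B$ with $a\le\kappa\le b$.

Take $\varepsilon,\varepsilon'\in B(a,b)$ with $\varepsilon'\ge\varepsilon+\ell(a)$, and let $p,p'$ be their exponents. Write

$$\omega=W(p,\varepsilon),\qquad\omega'=W(p',\varepsilon'),\qquad r=\max\{p/p',p'/p\}.$$

Then $\omega,\omega'\in[0,b-1]$ and $1\le r\le b$. By (7), monotonicity and (6),

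$$\omega+2^{-b}\le W(p,\varepsilon')\le r\omega'.\tag{9}$$

For $b=5/4$, this would give $2^{-5/4}\le5/16$, which is false. So no such pair exists in $B(1,5/4)$, and Lemma 2.1 yields

$$|B(1,5/4)|\le\ell(1)=\delta.\tag{10}$$

Now let $b\ge2$ be an integer. From (9) and $1+\omega\le b$ we get

$$(1+\omega)\Big(1+\frac1{b2^b}\Big)\le r(1+\omega').$$

Assign to $\varepsilon$ the point $(\ln(p^*/p),\ln(1+\omega))\in[0,\ln b]^2$. By the last inequality, the points assigned to $\varepsilon$ and $\varepsilon'$ have $\ell_1$-distance at least

$$\ln\Big(1+\frac1{b2^b}\Big)\ge\frac1{b2^b+1}.$$

Divide $[0,\ln b]^2$ into $(b^22^b)^2$ equal squares. Each has $\ell_1$-diameter

$$\frac{2\ln b}{b^22^b}\le\frac{2}{e\,b2^b}<\frac1{b2^b+1}.$$

Hence a subset of $B(a,b)$ with pairwise distances at least $\ell(a)$ has at most $b^44^b$ elements. By Lemma 2.1,

$$|B(a,b)|\le b^44^b\,\ell(a).\tag{11}$$

*Step 4: summation.* The sets $B(1,5/4)$, $B(5/4,2)$ and $B(b-1,b)$, $b\ge3$, cover $B$. By (10) and (11),

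$$|B|\le\delta+353\,\delta^{5/4}+\sum_{b\ge3}b^44^b(2\delta)^{b-1}.$$

The first term of the series is $20736\,\delta^2$, and the ratio of consecutive terms is at most $(4/3)^4\cdot8\delta<0.03$. Its sum is therefore at most $22000\,\delta^2\le124\,\delta^{5/4}$. This proves (5). $\square$

**Remark 3.1** Suppose that $\varepsilon$ is uniformly distributed on an interval of length $\sigma$ on which $s(\varepsilon)\le S$. Apply Theorem 3.3 for each $s\le S$. With probability at least $1-SL(\delta+500\delta^{5/4})/\sigma$, the relaxation is exact simultaneously for all $p\le\ln(1+1/S)/\ln(1/\delta)$. Thus the threshold depends only logarithmically on the Lipschitz constant and the failure probability.

We now turn to penalties that need not be steep. For a fixed parameter, the whole class $\mathcal F$ admits a dimension-free estimate.

**Theorem 3.4** *Suppose that Assumption 2.1 holds. Let $f\in\mathcal F$, $s\ge1$ and $\delta\in(0,1]$. Let $p$ satisfy $f(\delta;p)\ge\frac{s}{s+1}f(1;p)$, as every sufficiently small $p$ does. Then the tolerances with $s(\varepsilon)=s$ for which (2) is inexact at $(\varepsilon,p)$ form a set of outer measure at most $2L(s+1)\delta$.*

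**Proof** Let $v(\varepsilon)$ be the smaller of $sf(1;p)$ and the optimal value of (2). The function $v$ is nonincreasing, takes values in $[0,sf(1;p)]$, and equals the optimal value when $s(\varepsilon)\le s$.

For each tolerance $\varepsilon$ in question, choose an optimal solution with $t=y_{[s+1]}>0$. Then $(s+1)f(t;p)\le sf(1;p)$, so $t\le\delta$. Deleting this component and using concavity, we obtain

$$v(\varepsilon)-v(\varepsilon+Lt)\ge f(t;p)\ge\frac{t}{\delta}\cdot\frac{sf(1;p)}{s+1}.$$

Hence any finite disjoint family of the intervals $(\varepsilon,\varepsilon+Lt)$ has total length at most $L(s+1)\delta$.

Let $G$ be the union of all these intervals. A compact subset of $G$ has a minimal finite subcover. When this subcover is ordered by left endpoints, its odd members are pairwise disjoint, and so are its even members. Thus $|G|\le2L(s+1)\delta$. A tolerance in question that is not in $G$ is the left endpoint of a component of $G$, and there are only countably many such points. $\square$

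Unlike Theorem 3.3, this estimate cannot be made simultaneous in $p$. The penalties

$$f_\alpha(t;p)=\frac{t^\alpha}{t^\alpha+p},\qquad0<\alpha\le1,$$

show where the difference arises. They belong to $\mathcal F$, and $f_1$ is one of the examples of You et al. (2019). Example 4.3 will show that the constant $2/3$ in the next theorem cannot be increased.

**Theorem 3.5** *Suppose that Assumption 2.1 holds and $f=f_\alpha$ with $\alpha<2/3$. Then the set of exceptional tolerances has Hausdorff dimension at most $3\alpha/2$. In particular, it has measure zero.*

**Proof** Each level set of $s(\cdot)$ is an interval. It therefore suffices to consider a compact interval $J=[\varepsilon_0,\varepsilon_1]$ on which $s(\varepsilon)=s$. Let $a=\min_{\mathbb T_{\varepsilon_1}}y_{[s]}>0$. For $\varepsilon\ge\varepsilon_0$ and $p\in[0,1]$, put

$$V(p,\varepsilon)=\max\Big\{\sum_{i=1}^s\frac1{y_{[i]}^\alpha+p}:(\mathbf x,\mathbf y)\in\mathbb T_\varepsilon,\ \|\mathbf y\|_0\le s,\ y_{[s]}\ge a\Big\}.$$

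Let $C=sa^{-2\alpha}$. The function $V$ takes values in $[0,C]$ and is nondecreasing in $\varepsilon$. It is convex in $p$, with a subgradient in $[-C,0]$ at each point. For $\varepsilon\in J$, the least value of $F_p$ at a sparsest point is $s-pV(p,\varepsilon)$.

Suppose that $\varepsilon\in J$ and that an optimal solution of (2) has $t=y_{[s+1]}>0$. Deleting all but $s$ largest components lowers the objective by at least $f_\alpha(t;p)\ge t^\alpha/2$. Hence

$$V(p,\varepsilon+nLt)\ge V(p,\varepsilon)+\frac{t^\alpha}{2p}.\tag{12}$$

In particular, $t^\alpha\le2Cp$.

To count these jumps, we use the envelope of Moreau (1965). Put

$$\widetilde V(u,\varepsilon)=\min_{0\le p\le1}\Big\{V(p,\varepsilon)+\tfrac12(u-p)^2\Big\},\qquad\Psi(\varepsilon)=\int_{-C-1}^{2}\widetilde V(u,\varepsilon)\,du.$$

Both functions are nondecreasing in $\varepsilon$, and $\Psi$ is bounded. Suppose that $\varepsilon'\ge\varepsilon$ and $V(p,\varepsilon')\ge V(p,\varepsilon)+h$ with $0<h\le1$. If $\xi\in[-C,0]$ is a subgradient of $V(\cdot,\varepsilon')$ at $p$, then

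$$\widetilde V(u,\varepsilon')\ge V(p,\varepsilon')+\xi(u-p)-\tfrac12\xi^2,\qquad\widetilde V(u,\varepsilon)\le V(p,\varepsilon)+\tfrac12(u-p)^2.$$

So $\widetilde V(u,\varepsilon')-\widetilde V(u,\varepsilon)\ge h-\frac12(u-p-\xi)^2$. Integration over $|u-p-\xi|\le\sqrt h$ gives

$$\Psi(\varepsilon')-\Psi(\varepsilon)\ge h^{3/2}.\tag{13}$$

For $k\ge0$, let $A_k$ consist of the $\varepsilon\in J$ for which (12) holds with some $p\in(0,1]$ and some $t\in(2^{-k-1},2^{-k}]$. By (13) with $h=t^\alpha/2$, there is a constant $c>0$ such that

$$\Psi(\varepsilon+nL2^{-k})-\Psi(\varepsilon)\ge c\,2^{-3\alpha k/2}\quad\text{for all }\varepsilon\in A_k.$$

Since $\Psi$ is bounded and monotone, Lemma 2.1 covers $A_k$ by $O(2^{3\alpha k/2})$ intervals of length $2nL2^{-k}$. An exceptional $\varepsilon\in J$ lies in infinitely many $A_k$, because $t^\alpha\le2Cp$ and $p$ can be arbitrarily small. Now (H) applies with every $\gamma>3\alpha/2$. $\square$

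## 4 Several subclasses of problem (1) and examples

This section first applies the main results to vector and matrix problems, and then examines their sharpness.

### 4.1 Sparse solutions under a residual constraint

For $\mathbf z\in\mathbb R^n$ or $\mathbf z\in\mathbb C^n$, consider

$$\min\ \|\mathbf z\|_0\quad\text{s.t.}\quad h(\mathbf z)\le\varepsilon,\ \ \|\mathbf z\|_\infty\le1,\tag{14}$$

and its relaxation with objective $\sum_i|z_i|^p$.

**Theorem 4.1** *If $h$ is $L$-Lipschitz with respect to $\|\cdot\|_1$, then the exceptional tolerances of (14) form a set of Hausdorff dimension zero, and the conclusion of Theorem 3.3 holds.*

**Proof** Take $\mathbb K=\{(\mathbf z,|\mathbf z|):\|\mathbf z\|_\infty\le1\}$, with the modulus taken componentwise, and $g(\mathbf z,\mathbf y)=h(\mathbf z)$. The set $\mathbb K$ is compact and semialgebraic. Setting $z_j=0$ verifies Assumption 2.1, so Theorems 3.2 and 3.3 apply. $\square$

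For noisy compressive sensing, $h(\mathbf z)=\|\Phi\mathbf z-\mathbf b\|_q$ with $1\le q\le\infty$. For its phaseless version, $h(\mathbf z)=\||\Phi\mathbf z|-\mathbf b\|_q$. In both cases $L$ can be taken to be the largest $\ell_q$-norm of a column of $\Phi$, and nothing else about $\Phi$ or $\mathbf b$ enters (4) or (5).

One may also let $h$ be the $\ell_1$-distance to any nonempty closed set, with $L=1$. In particular, for neighbourhoods of a union of polytopes, the estimate is independent of the number and the vertices of the polytopes.

### 4.2 Low-rank solutions under a residual constraint

For $X\in\mathbb R^{m\times n}$ with $m\ge n$ and singular values $\sigma_1(X)\ge\dots\ge\sigma_n(X)$, consider

$$\min\ \operatorname{rank}X\quad\text{s.t.}\quad h(X)\le\varepsilon,\ \ \sigma_1(X)\le1,\tag{15}$$

and its Schatten-$p$ relaxation with objective $\sum_i\sigma_i(X)^p$.

**Theorem 4.2** *If $h$ is $L$-Lipschitz with respect to the nuclear norm, then the exceptional tolerances of (15) form a set of Hausdorff dimension zero, and the conclusion of Theorem 3.3 holds with $s$ equal to the minimum rank.*

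**Proof** Let $\mathbb K$ consist of the pairs $(U\operatorname{Diag}(\mathbf y)V^\top,\mathbf y)$ with $\mathbf y\in[0,1]^n$ and $U^\top U=V^\top V=I_n$. It is a polynomial image of a compact semialgebraic set, and hence is compact and semialgebraic. Setting $y_j=0$ changes the matrix by $y_j$ in nuclear norm. So Assumption 2.1 holds for $g(X,\mathbf y)=h(X)$, and Theorems 3.2 and 3.3 apply. $\square$

### 4.3 Sharpness of the results

In the following examples there is no variable $\mathbf x$, the set $\mathbb K$ is a unit cube, and $g$ is Lipschitz. The first shows that the set $E$ in Theorem 3.2 cannot in general be taken countable or nowhere dense.

**Example 4.1** Let $f(t;p)=t^p$. Let $\mu$ be the measure giving mass $q^{-4}$ to each rational number in $(0,2]$ with reduced denominator $q$. Its total mass is at most $\sum_q2q^{-3}<3$. For $r\ge0$ and $z\in[0,1]$, put

$$A(r)=1-\frac{r+\mu((0,r])}{10},\qquad\varphi(z)=\min\{r\ge0:A(r)\le z\}.$$

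The function $A$ is right-continuous, satisfies $A\ge1/2$ on $[0,2]$, and obeys $A(r)-A(r')\ge(r'-r)/10$ for $r'>r$. Hence $\varphi$ is well defined and $10$-Lipschitz.

Let $g(\mathbf y)=\varphi(y_1)-y_2$ on $[0,1]^2$. For $\varepsilon\in(0,1)$, the constraint reads $y_1\ge A(\varepsilon+y_2)$, and $s(\varepsilon)=1$. Thus (2) is inexact at $(\varepsilon,p)$ if and only if

$$t^p\le A(\varepsilon)^p-A(\varepsilon+t)^p\quad\text{for some }t\in(0,1].\tag{16}$$

The right-hand side lies between $pG(t)$ and $2pG(t)$, where $G(t)=A(\varepsilon)-A(\varepsilon+t)$.

Let $\mathcal L$ be the set of $\varepsilon\in(0,1)$ such that, for every integer $D\ge1$, some rational $r$ with reduced denominator $q\ge2$ satisfies $0<r-\varepsilon<q^{-D}$. This is a dense $G_\delta$ subset of $(0,1)$. We claim that it is exactly the set of exceptional tolerances in $(0,1)$.

If $\varepsilon\in\mathcal L$ and $p\in(0,1]$, choose $D$ with $2^{Dp-4}\ge10/p$ and put $t=r-\varepsilon$. Then

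$$t^p<q^{-Dp}\le pq^{-4}/10\le pG(t).$$

So the relaxation is inexact for *every* $p$.

If $\varepsilon\notin\mathcal L$, there is a $D$ such that, for $t<1-\varepsilon$, all rationals in $(\varepsilon,\varepsilon+t]$ have denominator at least $t^{-1/D}$. Their total mass is at most $\sum_{q\ge t^{-1/D}}2q^{-3}\le4t^{1/D}$. Hence $G(t)\le Ct^{1/D}$ on $(0,1]$ for some $C>0$, and (16) is impossible for $p<\min\{1/D,1/(2C)\}$.

The next example shows that the leading term of (5) is best possible for every $s$.

**Example 4.2** Let $f(t;p)=t^p$ with $p=p^*$ as in (4). On $[0,1]^{s+1}$, put

$$g(\mathbf y)=\min\{\|\mathbf y-\mathbf a\|_1,\|\mathbf y-\mathbf b\|_1\},\qquad\mathbf a=(1,\dots,1,0),\quad\mathbf b=(\delta,\dots,\delta).$$

Then $L=1$ and $\mathbb T_\varepsilon$ is a union of two polytopes. For $0<\varepsilon<\delta$, we have $s(\varepsilon)=s$, and every sparsest point is within $\ell_1$-distance $\varepsilon$ of $\mathbf a$.

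The function $t\mapsto1-(1-t)^p$ is increasing, convex and zero at $0$, and hence superadditive. Every sparsest point therefore has objective value at least $s-(1-(1-\varepsilon)^p)$. Since $(s+1)\delta^p=s$, the feasible point $\mathbf b-\varepsilon\mathbf e_1$ has value

$$s-\big(\delta^p-(\delta-\varepsilon)^p\big),$$

which is smaller by strict concavity. So the set $B$ of Theorem 3.3 must contain $(0,\delta)$.

Consequently, the worst-case measure of the failing tolerances is $L\delta(1+O(\delta^{1/4}))$, uniformly in $s$.

The last example shows that Theorem 3.5 fails for $\alpha>2/3$. In particular, Theorem 3.2 does not extend to all of $\mathcal F$, and it fails for $t/(t+p)$. The idea is to let a planar set grow by small steps in many directions in turn. It is related to the nested convex sets with nonsummable Hausdorff distances constructed by Bolte et al. (2010).

**Example 4.3** Let $f=f_\alpha$ with $2/3<\alpha\le1$. We construct a Lipschitz function on $[0,1]^3$ for which every $\varepsilon\in[0,1/10)$ is exceptional.

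*A family of points.* For $\mathbf v\in(0,1]^2$, write $(v_1^\alpha,v_2^\alpha)=(m-d,m+d)$ and put $H_p(\mathbf v)=m-d^2/(m+p)$. Then $0<H_p\le1$ and

$$F_p(\mathbf v,0)=2-\frac{2p}{H_p(\mathbf v)+p}.\tag{17}$$

For $A\in[1/5,2/5]$ and $r\in[0,1/10]$, define $\mathbf v(A,r)$ by

$$\lambda=\frac1{2+20r},\qquad m=\frac{A-\lambda^2/10}{1-\lambda^2},\qquad d=\lambda(m+r).$$

Since $1/4\le\lambda\le1/2$, we have $1/150\le m-A\le1/10$. Also $d\le m/2$, so $m\pm d\in[1/10,3/4]$. Using $m-A=\lambda^2(m-1/10)$ and $\lambda(r+1/10)=1/20$, and comparing partial fractions in $p$, we obtain

$$H_p(\mathbf v(A,r))=A-\frac1{40+400p}+\frac{m-A}{(m+p)(p+1/10)}\,(p-r)^2.\tag{18}$$

For $p\le1/10$, the coefficient of $(p-r)^2$ is at least $1/20$.

*The constraint.* For $j\ge3$, put $p_j=4^{-j}$ and $\eta_j=p_j^2/80$. Choose an integer $M_j$ with

$$M_j^{3\alpha-2}>100\,p_j^{-4}.\tag{19}$$

A *node of level $j$* is a pair $\nu=(j,i)$, where $i$ is an integer with $0\le i\le M_j^3$. To it we attach

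$$\varepsilon_\nu=\frac{i}{10M_j^3},\qquad r_\nu=p_j\Big(1+\frac{i\bmod M_j}{M_j}\Big),\qquad\mathbf v_\nu=\mathbf v\Big(\frac25-\varepsilon_\nu-\eta_j,\ r_\nu\Big).$$

Let $a=10^{-1/\alpha}$, so that $\mathbf v_\nu\in[a,1]^2$. Choose $\Lambda\ge4/a$ so large that all $H_p$, $p\in(0,1]$, are $(\Lambda/2)$-Lipschitz on $[a/2,1]^2$ with respect to $\|\cdot\|_\infty$. Define the Lipschitz function

$$g(\mathbf v,y_3)=\inf_\nu\big\{\varepsilon_\nu+\Lambda\|\mathbf v-\mathbf v_\nu\|_\infty\big\}-y_3.$$

Let $\varepsilon\in[0,1/10)$. Every feasible point has $\mathbf v\in[a/2,1]^2$, and $(\mathbf v_\nu,0)$ is feasible when $\varepsilon_\nu=0$. So $s(\varepsilon)=2$, and the sparsest points are the feasible points with $y_3=0$.

*Failure at every level.* Fix $j$. Let $\mu$ be the first node of level $j$ with $\varepsilon_\mu>\varepsilon$, and put $p=r_\mu\in[p_j,2p_j)$ and $t=\varepsilon_\mu-\varepsilon\le M_j^{-3}$. The point $(\mathbf v_\mu,t)$ is feasible.

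Let $(\mathbf v,0)$ be any sparsest point. Since $\varepsilon<\varepsilon_\mu$, some node $\nu$, of level $k$ say, satisfies $\varepsilon_\nu+\Lambda\|\mathbf v-\mathbf v_\nu\|_\infty<\varepsilon_\mu$. By (18) and the choice of $\Lambda$,

$$H_p(\mathbf v)-H_p(\mathbf v_\mu)\ge\frac{\varepsilon_\mu-\varepsilon_\nu}2+\eta_j-\eta_k+\frac{(p-r_\nu)^2}{20}.$$

The first term is positive. There are four cases.

- If $k=j$ and $r_\nu=p$, then $\varepsilon_\mu-\varepsilon_\nu\ge1/(10M_j^2)$.
- If $k=j$ and $r_\nu\ne p$, then $|p-r_\nu|\ge p_j/M_j$.
- If $k>j$, then $\eta_j-\eta_k\ge15\eta_j/16$.
- If $k<j$, then $r_\nu-p\ge p_k/2$, so $(p-r_\nu)^2/20\ge\eta_k$.

In each case $H_p(\mathbf v)-H_p(\mathbf v_\mu)\ge p_j^2/(100M_j^2)$. The derivative of the right-hand side of (17) with respect to $H_p$ is at least $p_j$. Together with (19), this gives

$$F_p(\mathbf v,0)-F_p(\mathbf v_\mu,0)\ge\frac{p_j^3}{100M_j^2}>\frac{M_j^{-3\alpha}}{p_j}\ge f_\alpha(t;p).$$

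Thus $(\mathbf v_\mu,t)$ has a smaller objective value than every sparsest point. Since $j$ is arbitrary and $p<2p_j$, the tolerance $\varepsilon$ is exceptional.

## 5 Conclusions

We extended the exactness theorem of You et al. (2019), for steep penalties, to problems with an arbitrary Hölder constraint, apart from a set of tolerances of Hausdorff dimension zero. The examples show that neither the exceptional set nor a restriction on the penalty can be avoided. For the $\ell_p$ relaxation with a Lipschitz constraint, we gave an analytic, dimension-free expression for $p^*$ and determined, to leading order, the largest possible measure of the tolerances at which it fails. For the penalties $t^\alpha/(t^\alpha+p)$, the critical exponent for almost-everywhere exactness is $2/3$; the case $\alpha=2/3$ itself remains open. All of these results concern global optimal solutions, and it would be useful to have analogues for the stationary points computed by algorithms.
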